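# Sharp performance limits of level-triggered sampling with partial state information for high-dimensional integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information level-triggered sampling needs in order to outperform periodic control for an $n$-dimensional single integrator with quadratic cost. Each of $N$ detectors compares an arbitrary norm of at most $d$ linear measurements with a constant threshold, and the first detector to fire resets the whole state. As $n,N\to\infty$, we show that the best cost of such a rule, divided by that of periodic control at the same average rate, is

$$1-\frac2n+\frac{\pi^2}{6\kappa^2}+o\Big(\frac1n+\frac1{\kappa^2}\Big),\qquad\text{where}\quad \kappa-\frac d2\ln\Big(1+\frac{2\kappa}{d}\Big)=\ln N .$$

Two sharp thresholds follow. In a network of $n$ agents, matching periodic control with such a rule requires neighborhoods of size $(\pi^2/12+o(1))\,n/\ln n$. With scalar measurements, it requires $\exp((\pi/\sqrt{12}+o(1))\sqrt n)$ detectors. Randomly placed Euclidean detectors attain both thresholds.

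**Keywords.** Event-triggered control, networked control systems, decentralized triggering, performance limits.

## I. Introduction

Event-based control aims to sample only when the state calls for it. Its standard benchmark is a noisy integrator with impulsive resets. In dimension one, a threshold rule reduces the cost of periodic control by a factor of three [1]. In dimension $n$, thresholding the Euclidean norm is optimal and gives the cost ratio $n/(n+2)$ [2], [3]. A rule that is at least as good as periodic control at the same average rate is called consistent [4].

The Euclidean rule requires one unit to monitor the entire state. Meister, Aurzada, Lifshits and Allgöwer [5] showed for a consensus problem that consistency is lost in large networks if each agent thresholds only its own state. Meister and Allgöwer [6] obtained the same conclusion for maximum norm triggering in the integrator benchmark. They traced the loss to the triggering rule and to the information on which it acts. The role of the information available to the controllers is studied in [7].

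These results concern one particular rule. They do not tell us whether a few neighbors, additional detectors, or better local norms would restore consistency. We answer this question by optimizing over all rules with $N$ detectors, each of which thresholds a norm of at most $d$ linear measurements. For $n,N\to\infty$, the optimal performance is governed by a single number $\kappa$ of order $\ln N+\sqrt{d\ln N}$. Consistency becomes possible at $\kappa\sim\pi\sqrt{n/12}$. In particular, the conclusion of [6, Thm. 1] holds for all local norms and all information structures with neighborhoods of size at most $0.82\,n/\ln n$. The constant cannot be replaced by $0.83$.

The closest mathematical results concern Gaussian measures of polytopes. Nazarov's surface area estimates [8], [9] and the related bounds in [10], [11] control the density of Gaussian maxima, and [12] gives a Boolean counterpart. De, Nadimpalli and Servedio [13] show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate a Euclidean ball in Gaussian measure. This is a static counterpart of our case $d=1$, without the sharp constant. Our random designs follow the constructions in [8], [13].

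The main new step is the lower bound. A density estimate alone does not yield the constant $\pi^2/6$. We instead control the signs of derivatives of every order, for intersections of arbitrary norm cylinders. This shows that the limiting fluctuation of the state norm at triggering contains an independent Gumbel summand.

Section II formulates the problem. Section III contains the performance analysis, and Section IV derives the two thresholds. Section V concludes.

## II. Setup and Problem Formulation

As in [6], we consider

$$\mathrm dx(t)=u(t)\,\mathrm dt+\mathrm dv(t),\qquad x(0)=0,$$

with a standard Wiener process $v$ in $\mathbb R^n$. The impulsive input $u$ resets $x$ to zero at each sampling instant. With $|\cdot|$ denoting the Euclidean norm, the cost is

$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|x(t)|^2\,\mathrm dt .$$

Sampling with period $h$ gives $J_{\rm per}(h)=nh/2$ [6, Prop. 1].

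A *$(d,N)$-rule* samples as soon as $\phi(x(t))\ge1$, where

$$\phi=\max_{i\le N}\phi_i,\qquad \phi_i(x)=\|C_ix\|_{(i)}/\Delta_i .$$

The matrices $C_i\in\mathbb R^{d\times n}$, the norms $\|\cdot\|_{(i)}$ and the thresholds $\Delta_i>0$ are arbitrary, except that $\phi\not\equiv0$. The class grows with $d$ and $N$. Maximum norm triggering is a $(1,n)$-rule, and Euclidean triggering is an $(n,1)$-rule.

The inter-event times are independent copies of $\tau=\inf\{t>0:\phi(v(t))\ge1\}$. We study

$$\rho(\phi)=\frac{J}{J_{\rm per}(\mathbb E\tau)},\qquad \rho^*(n,d,N)=\inf\{\rho(\phi):\phi\text{ is a }(d,N)\text{-rule}\}.$$

A rule is consistent if $\rho(\phi)\le1$. All limits are taken as $n\to\infty$, and $d$, $N$ and $\phi$ may depend on $n$.

## III. Performance Analysis

We first express the cost ratio through the state norm at triggering. We then prove a lower bound for all rules and construct rules that attain it.

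### A. Preliminaries

**Lemma 1.** Let $R=|v(\tau)|$ and $\nu(\phi)=\mathbb V[R^2]/\mathbb E[R^2]^2$, where $\mathbb V$ denotes the variance. Then

$$\rho(\phi)=\frac n{n+2}\big(1+\nu(\phi)\big),$$

and this value is unchanged if $\phi$ is multiplied by a positive constant.

*Proof.* We follow [6, Prop. 3]. The set $\{\phi<1\}$ lies in a slab, so $\tau$ has moments of all orders. The renewal-reward theorem gives $J=Q/\mathbb E\tau$ with $Q=\mathbb E\int_0^\tau|v|^2\mathrm dt$. Dynkin's formula gives $\mathbb ER^2=n\mathbb E\tau$ and $\mathbb ER^4=2(n+2)Q$. The last claim is Brownian scaling. ∎

Put $L=\ln N$ and $I(t)=t-\frac d2\ln(1+2t/d)$. Define $\kappa>0$ and $\theta\in(0,1/2)$ by

$$I(\kappa)=L,\qquad \theta=\frac{\kappa}{d+2\kappa}.$$

The inequalities $I(t)\le\min(t,t^2/d)$ and $e^a\ge1+a+a^2/2$ for $a\ge0$ yield

$$\max(L,\sqrt{dL})\le\kappa\le L+\sqrt{dL},\qquad \theta\kappa\ge L/3. \tag{1}$$

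Until Section III-D, we work under the assumption

$$N\to\infty,\qquad \kappa=O(\sqrt n). \tag{A}$$

It implies $\kappa\to\infty$ and $d+2\kappa\le3\kappa^2/L=o(n)$.

Let $X=v(1)$ and $\Theta=X/|X|$. The bridge $\beta(t)=v(t)-tX$, $t\in[0,1]$, is independent of $X$. Define

$$g_i(x)=\max_{0\le t\le1}\phi_i(tx+\beta(t)),\qquad g=\max_ig_i, \tag{2}$$

and let $M=g(X)=\max_{t\le1}\phi(v(t))$. Finally, set

$$W_n=\kappa\ln\frac{R^2}n,\qquad Y=\kappa\ln\frac{|X|^2}n,\qquad \widetilde W_n=Y-2\kappa\ln M .$$

The next lemma turns the exit problem into a question about the convex function $g$ on spheres.

**Lemma 2.** Assume (A), and suppose that $\kappa\ln\tau$ is tight. The rule may be random if it is independent of $v$.

1. The sequences $W_n$ and $\widetilde W_n$ are tight and have the same weak limits along subsequences.
2. For each fixed $s\in\mathbb R$,
$$2\kappa\big(g(\sqrt n\,e^{s/(2\kappa)}\Theta)-1\big)=s-\widetilde W_n+o_{\mathbb P}(1).$$

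*Proof.* See Appendix A. ∎

We also use an elementary comparison. Let $B_k=\Theta_1^2+\dots+\Theta_k^2$. Then $nB_k=\mathbb E[X_1^2+\dots+X_k^2\mid\Theta]$, so Jensen's inequality gives

$$\mathbb Ee^{\theta nB_k}\le(1-2\theta)^{-k/2},\qquad \|nB_k-k\|_{L^l}\le C_l\sqrt k\quad(l\ge1). \tag{3}$$

### B. A Lower Bound for All Rules

Each function in (2) is convex and nonnegative, depends on $x$ only through $d$ linear functionals, and satisfies

$$g_i(2x-x')\le2g_i(x)+g_i(x')\qquad\text{for all }x,x'. \tag{4}$$

The following proposition uses only these properties.

**Proposition 1.** Assume (A), and let $g_1,\dots,g_N$ be deterministic functions with the properties just listed. Define

$$U_i=L\kappa\,(g_i-1)_+,\qquad U=\sum_iU_i,\qquad S(s)=\mathbb E\exp\big(-U(\sqrt n\,e^{s/(2\kappa)}\Theta)\big).$$

Fix $\eta\in(0,1)$ and let $\mathcal D_m=\prod_{k=0}^{m-1}(\partial_s+k+\eta)$. For every fixed $m\ge0$ and every nonnegative $\psi\in C_c^\infty(\mathbb R)$,

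$$\int S\,\mathcal D_m\psi\,\mathrm ds\ge-o(1),$$

uniformly in $g_1,\dots,g_N$.

*Proof.* Let $s(x)=\kappa\ln(|x|^2/n)$. Let $\mu$ be the multiple of $|x|^{-n}\mathrm dx$ under which $(s(x),x/|x|)$ has the product of Lebesgue measure and the uniform distribution. Write

$$[w,\psi]=\int w\,\psi(s)\,e^{-U}\mathrm d\mu,\qquad \mu_H=\mathbf 1_{\{|s|\le H\}}e^{-U}\mu .$$

Thus $[1,\psi]=\int S\psi\,\mathrm ds$.

An *adaptive measurement of depth $r$* consists of outcomes $y_k=e_k^\top x$, $k\le r$, where $e_1,\dots,e_r$ are orthonormal and each $e_k$ is a Borel function of $y_1,\dots,y_{k-1}$. A function *has depth $r$* if it is a Borel function of $y=(y_1,\dots,y_r)$ for some such measurement.

Complete $e_1,\dots,e_r$ to an orthonormal basis, measurably in $y$, and let $z$ collect the remaining coordinates of $x$. The bijection $x\mapsto(y,z)$ preserves the norm. By successive conditioning, it also preserves the standard Gaussian law. It therefore preserves Lebesgue measure and $\mu$. We call the affine subspaces on which $y$ is constant *leaves*.

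We construct by induction a list $\mathcal W_m$ of $(N+1)^m$ nonnegative functions of depth $md$, each with its own measurement, such that

$$\|w\|_{L^l(\mu_H)}=O(L^m)\qquad(w\in\mathcal W_m), \tag{5}$$

$$\sum_{w\in\mathcal W_m}[w,\psi]=[1,\mathcal D_m\psi]+o(1). \tag{6}$$

These estimates are to hold for all fixed $l$, $H$ and $\psi\in C_c^\infty(\mathbb R)$, uniformly in $w$ and the $g_i$. The proposition follows from (6).

Take $\mathcal W_0=\{1\}$. Given $\mathcal W_m$, fix one of its elements $w$ together with its measurement, and put $r=md$.

*Step 1: A center for each leaf.* Let $x_0=x_0(y)$ be the unique minimizer of $|x|^2/2+U(x)$ on the leaf. Choose $e_{r+1}$ so that $x_0$ has coordinates $(y,a,0,\dots,0)$ with $a\ge0$, and put $\xi=e_{r+1}^\top x$. Optimality of $x_0$ gives, for all $x$ on the leaf,

$$0\le U(x_0)\le U(x)+a\xi-a^2 .$$

Consequently,

$$a\xi\ge-U(x),\qquad a\xi+U(x_0)\le U(x)+\xi^2,\qquad U(x_0)\le U(x)+\xi^2/4. \tag{7}$$

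Define

$$q=x^\top x_0=|y|^2+a\xi,\qquad c=\frac{q-r+U(x_0)}{2\kappa},$$

$$b_i=\frac{(x-x_0)^\top\nabla U_i(x)+U_i(x_0)}{2\kappa}.$$

Here $\nabla U_i$ is a Borel subgradient that depends only on the $d$ functionals defining $g_i$.

Convexity gives $2\kappa b_i\ge U_i(x)\ge0$. Convexity and (4) also give

$$2\kappa b_i\le U_i(2x-x_0)-U_i(x)+U_i(x_0)\le2L\kappa+U_i(x)+2U_i(x_0).$$

With $T=1+\big(\big||y|^2-r\big|+\xi^2+U(x)\big)/\kappa$, we obtain from (7) that

$$|c|\le T,\qquad 0\le b_i\le3LT,\qquad |q|\le r+\kappa T. \tag{8}$$

Every fixed moment of $T$ under $\mu_H$ is bounded. This follows from (3), from $d\le\kappa^2/L$, and from the boundedness of $U^le^{-U}$.

*Step 2: The next list.* Replace $w$ by the $N+1$ nonnegative functions

$$w\,(m+\eta-c)_+,\qquad wb_1,\ \dots,\ wb_N. \tag{9}$$

The first is determined by $y$ and the one further outcome $\xi$. The function $wb_i$ is determined by $y$ and the $d$ functionals defining $g_i$, since $\nabla U_i$ lies in their span. After orthogonalizing and padding the measurements, all functions in (9) have depth $(m+1)d$.

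Doing this for every $w$ defines $\mathcal W_{m+1}$. Hölder's inequality and (8) prove (5) for $m+1$.

*Step 3: The exceptional set.* Let

$$E=\{|y|^2+\xi^2+U(x)>r+2\kappa(m+\eta)\}.$$

Outside $E$, (7) gives

$$c\le m+\eta,\qquad |q|\le r+2\kappa(m+\eta)=O(\kappa^2/L). \tag{10}$$

Apply the exponential Markov inequality with parameter $\theta'=\theta e^{-H/\kappa}<1$. The weight $e^{-U}$ absorbs the factor $e^{\theta'U}$, so (3) yields

$$\mu_H(E)\le2H\,e^{-\theta'(md+2\kappa(m+\eta))}\,(1+2\kappa/d)^{(md+1)/2}.$$

The exponent of the first exponential is $-m\kappa-2\eta\theta\kappa+O(1)$. By the definition of $\kappa$, we have $(1+2\kappa/d)^{md/2}=e^{m(\kappa-L)}$. Together with (1), this gives

$$\mu_H(E)=O\big(\sqrt L\,N^{-m-2\eta/3}\big).$$

Hölder's inequality, with a sufficiently high fixed moment of $wT$, now shows that

$$\int_EwT\,\mathrm d\mu_H=o(N^{-m}). \tag{11}$$

*Step 4: Integration by parts.* Let $\psi$ be supported in $[-H,H]$. On each leaf, the tangent vector field $|x|^{-n}\psi(s)e^{-U}(x-x_0)$ is Lipschitz and compactly supported. Its divergence within the leaf is $|x|^{-n}e^{-U}$ times

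$$(n-r)\psi+\Big(1-\frac q{|x|^2}\Big)(2\kappa\psi'-n\psi)-\psi\,(x-x_0)^\top\nabla U .$$

The divergence integrates to zero, and $w$ is constant on the leaf. Integrating over the leaves and dividing by $2\kappa$, we obtain

$$[w,\psi'+(m+\eta)\psi]=[w(m+\eta-c),\psi]+\sum_i[wb_i,\psi]+\varepsilon_w, \tag{12}$$

where

$$\varepsilon_w=\int wq\Big(\frac{\psi'}{|x|^2}-\frac{(n/|x|^2-1)\,\psi}{2\kappa}\Big)\mathrm d\mu_H .$$

By (A), the expression in parentheses is $O(\kappa^{-2})$. Hence (8), (10) and (11) give

$$|\varepsilon_w|\le O(1/L)\int w\,\mathrm d\mu_H+o(N^{-m}).$$

They also show that replacing $m+\eta-c$ in (12) by its positive part changes the right-hand side by $o(N^{-m})$.

The total mass $\sum_{w\in\mathcal W_m}\int w\,\mathrm d\mu_H$ is bounded. To see this, apply (6) to a nonnegative test function that equals one on $[-H,H]$, and use $0\le S\le1$. Summing (12) over $w$ therefore yields

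$$\sum_{w\in\mathcal W_{m+1}}[w,\psi]=\sum_{w\in\mathcal W_m}[w,\psi'+(m+\eta)\psi]+o(1)=[1,\mathcal D_{m+1}\psi]+o(1).$$

This completes the induction. ∎

**Theorem 1.** Under (A), every sequence of $(d,N)$-rules satisfies

$$\liminf_{n\to\infty}\kappa^2\nu(\phi)\ge\frac{\pi^2}6 .$$

*Proof.* Pass to a subsequence along which $\kappa^2\nu(\phi)$ converges to its lower limit, which we may assume to be finite. By Lemma 1, we may normalize $\mathbb E\tau=1$. Then $\kappa(R^2/n-1)$ is bounded in $L^2$. The Itô isometry gives

$$\mathbb E(R^2/n-\tau)^2=\frac{4Q}{n^2}=\frac{2(1+\nu(\phi))}{n+2}=O(\kappa^{-2}).$$

Thus $\kappa\ln\tau$ is tight. By Lemma 2, along a further subsequence, $W_n$ and $\widetilde W_n$ converge weakly to the same real random variable $W$.

Condition on the bridge $\beta$ and apply Proposition 1 to the functions (2). Let $S_n$ be the average over $\beta$ of the resulting functions $S$. Since

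$$\mathbf 1_{\{g\le1\}}\le e^{-U}\le e^{-L\kappa(g-1)_+}$$

and $L\to\infty$, Lemma 2 shows that $S_n(s)\to\mathbb P(W>s)$ at all continuity points.

The error in Proposition 1 is uniform in $\beta$. Letting first $n\to\infty$ and then $\eta\downarrow0$, we find

$$\prod_{k=0}^{m-1}(k-\partial_s)\,\mathbb P(W>s)\ge0\qquad\text{for every }m,$$

in the sense of distributions. In the variable $t=e^s$, this operator equals $(-1)^mt^m\partial_t^m$.

All distributional derivatives of $F(t)=\mathbb P(e^W>t)$ are therefore measures of alternating sign on $(0,\infty)$. Hence $F$ is smooth and completely monotone, with $F(0+)=1$ and $F(\infty)=0$. By Bernstein's theorem [14, Sec. XIII.4], $F(t)=\mathbb Ee^{-tZ}$ for a random variable $Z\in(0,\infty)$. Equivalently,

$$W\overset{\rm d}=\ln\mathcal E-\ln Z,$$

where $\mathcal E$ is standard exponential and independent of $Z$.

The variables $\kappa(R^2/n-1)$ also converge weakly to $W$. Fatou's lemma, applied to two independent copies, gives

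$$\liminf\kappa^2\nu(\phi)\ge\tfrac12\,\mathbb E(W-W')^2\ge\mathbb V[\ln\mathcal E]=\frac{\pi^2}6 .\qquad∎$$

**Remark 1.** The $m$-th step of the induction involves about $N^m$ terms, each depending on $md$ measurements. The identity $\kappa(md,N^m)=m\,\kappa(d,N)$ is the reason why no constant is lost.

### C. Rules That Attain the Bound

We use $\phi_i(x)=|P_ix|/\Delta$, where the $P_i$ are independent and identically distributed orthogonal projections of rank $d$, independent of $v$. We consider two designs.

- **Subspace design.** The range of $P_i$ is uniformly distributed.
- **Coordinate design.** The range of $P_i$ is spanned by a uniformly chosen set of $d$ coordinate vectors. For this design, we assume $N=n$ and $d\sim\alpha n/\ln n$ with fixed $\alpha>0$. In particular, $\theta\to0$.

**Lemma 3.** Assume (A). For either design, there is a threshold with $\Delta^2\sim d+2\kappa$ for which the variables $h_i=\kappa\ln(n|P_i\Theta|^2/\Delta^2)$ have the following properties.

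1. For each $s\in\mathbb R$, $N\,\mathbb P(h_1>s\mid X)\to e^{-s}$ in probability.
2. For all large $n$ and all $s\ge0$, $\mathbb P(\max_ih_i>s)\le Ce^{-s/2}$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Assume (A). Either design has a sequence of deterministic realizations with $\kappa^2\nu(\phi)\to\pi^2/6$.

*Proof.* By Theorem 1, only an upper bound is needed. It suffices to prove it along subsequences on which $\theta\to\theta_*\in[0,1/2]$. Probabilities initially include the randomness of the design.

*Step 1: Tightness.* Given $X$, the $h_i$ are independent and identically distributed. By Lemma 3, they converge as a point process to a Poisson process with intensity $e^{-h}\mathrm dh$. Hence

$$Z_n:=2\kappa\ln\phi(X)=Y+\max_ih_i$$

is tight. For each realization of the design, Lévy's maximal inequality and Brownian scaling give

$$\mathbb P(\phi(X)\ge\lambda)\le\mathbb P(M\ge\lambda)\le2\,\mathbb P(\phi(X)\ge\lambda),\qquad \tau\overset{\rm d}=M^{-2}. \tag{13}$$

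Thus $\kappa\ln M$ and $\kappa\ln\tau$ are tight, and Lemma 2 applies.

*Step 2: The limit law.* We rescale time near $t=1$, in the manner of Pickands [15]. Put $t_\ell=(1+\ell/\kappa)^{-1}$ and

$$\zeta_i(\ell)=\kappa\ln\frac{|P_iv(t_\ell)|^2}{|P_iX|^2}.$$

Then

$$-\widetilde W_n=\max_i\Big(h_i+\sup_{\ell\ge0}\zeta_i(\ell)\Big). \tag{14}$$

We first show that (14) can be restricted to $\ell\le K$ and $h_i\ge-H$. Fix $s$ and put $\lambda=e^{s/(2\kappa)}$. Let $\sigma$ be the first time at which $\phi(v)=\lambda$, and let $i$ be the smallest index attaining this value.

By tightness, $\mathbb P(\sigma<t_K)$ is small for large $K$. On the event $t_K\le\sigma\le1$, project the increment $v(1)-v(\sigma)$ onto the direction of $P_iv(\sigma)$. The strong Markov property and $\Delta^2\ge\kappa$ give

$$\phi_i(X)\ge\lambda-\sqrt K\,|G|/\kappa,$$

with $G$ conditionally standard normal. Therefore $h_i=2\kappa\ln\phi_i(X)-Y\ge-H$, except with a probability that is small for large $H$. Apply this to a finite grid of values $s$ and use the tightness of $\kappa\ln M$. It follows that the restriction changes (14) by an amount that vanishes in probability as $n$, then $H$, and then $K$ tend to infinity.

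By time inversion, $v(t_\ell)=t_\ell\big(X+\kappa^{-1/2}\hat v(\ell)\big)$, where $\hat v$ is a Wiener process independent of $X$ and the design. The number of indices with $h_i\ge-H$ is tight, and $|P_iX|^2/(d+2\kappa)\to1$ in probability for these indices. Moreover, $|P_i\hat v(\ell)|^2=d\ell+O_{\mathbb P}(\sqrt d)$ uniformly on $[0,K]$. Expanding the logarithm gives, uniformly on $[0,K]$,

$$\zeta_i(\ell)=2\sqrt{\theta_*}\,e_i^\top\hat v(\ell)-(1+2\theta_*)\ell+o_{\mathbb P}(1),\qquad e_i=\frac{P_iX}{|P_iX|}.$$

For the coordinate design, $\theta_*=0$ and the random term vanishes. For the subspace design, condition on $X$ and all $h_i$. We have $e_i^\top\Theta=|P_i\Theta|\to0$, and the components of the $e_i$ orthogonal to $\Theta$ have independent uniform directions. Thus the relevant $e_i$ are asymptotically orthogonal.

In both cases, the relevant $\zeta_i$ converge jointly to independent copies of

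$$\zeta(\ell)=2\sqrt{\theta_*}\,\hat v_1(\ell)-(1+2\theta_*)\ell,$$

independently of the limiting Poisson process. The supremum $\zeta^*$ of $\zeta$ is exponential with mean $2\theta_*/(1+2\theta_*)$, or zero if $\theta_*=0$. Hence $\mathbb Ee^{\zeta^*}=1+2\theta_*$. Removing the restrictions gives

$$\mathbb P(-\widetilde W_n\le s)\to\exp\Big(-\int\mathbb P(h+\zeta^*>s)\,e^{-h}\mathrm dh\Big)=\exp\big(-(1+2\theta_*)e^{-s}\big).$$

By Lemma 2, $D_n:=\kappa(R^2/n-1)$ converges weakly to $W=\ln\mathcal E-\ln(1+2\theta_*)$, which has variance $\pi^2/6$.

*Step 3: Moments and choice of a realization.* Fix $\epsilon\in(0,1)$, and choose $A$ with $\mathbb P(|Z_n|\ge A)\le\epsilon/4$ for all large $n$. Let $\Omega_n$ be the set of designs for which the conditional probability of this event is at most $1/4$. Then $\mathbb P(\Omega_n)\ge1-\epsilon$.

For every deterministic seminorm $\phi$, the function $t\mapsto\mathbb P(\phi(X)\le e^t)$ is log-concave [16]. On $\Omega_n$, the conditional distribution function of $Z_n$ is at most $1/4$ at $-A$ and at least $3/4$ at $A$. It therefore has a uniformly exponential lower tail.

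Given $\Omega_n$, the upper tail of $Z_n$ is also uniformly exponential. This follows from Lemma 3, since $Y$ has bounded exponential moments under (A). By (13), $\kappa\ln\tau$ has uniformly exponential tails given $\Omega_n$. Thus $\kappa(\tau-1)$ is bounded in $L^4$ under this conditional law.

The Burkholder–Davis–Gundy inequality, applied to $|v|^2-nt$ and then to each coordinate of $v$, gives

$$\|R^2/n-\tau\|_{L^4}\le\frac Cn\Big\|\tau\sup_{t\le\tau}|v(t)|^2\Big\|_{L^2}^{1/2}\le\frac{C'}{\sqrt n}\|\tau\|_{L^4}.$$

Hence $D_n$ is bounded in $L^4$ given $\Omega_n$. Truncation and Step 2 yield

$$\limsup\mathbb E\big[(D_n-\mathbb EW)^2\mid\Omega_n\big]\le\frac{\pi^2}{6(1-\epsilon)}.$$

For each $n$, some realization does at least as well as this conditional average. For these realizations, $\mathbb ER^2/n\to1$, and $\limsup\kappa^2\nu(\phi)$ obeys the same bound. Letting $\epsilon\downarrow0$ completes the proof. ∎

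### D. The Optimal Cost Ratio

We can now drop the growth condition on $\kappa$.

**Theorem 3.** Let $n\to\infty$ and $N\to\infty$, with arbitrary $1\le d\le n$. Then

$$\rho^*(n,d,N)=1-\frac2n+\frac{\pi^2}{6\kappa^2}+o\Big(\frac1n+\frac1{\kappa^2}\Big).$$

If $\limsup\kappa/\sqrt n<\pi/\sqrt{12}$, then no $(d,N)$-rule is consistent for large $n$. If $\liminf\kappa/\sqrt n>\pi/\sqrt{12}$, then some $(d,N)$-rule strictly outperforms periodic control for every large $n$.

*Proof.* By passing to subsequences, we may assume that $\kappa/\sqrt n$ is bounded or tends to infinity. The bounded case follows from Lemma 1 and Theorems 1 and 2.

In the other case, we must show that $n\inf_\phi\nu(\phi)\to0$. Fix $A>0$ and put

$$N'=\min\big(N,\lceil e^{A\sqrt n}\rceil\big),\qquad d'=\min\big(d,\lceil A^2n/\ln N'\rceil\big).$$

By (1), the corresponding value $\kappa'$ satisfies $A\sqrt n\le\kappa'=O(\sqrt n)$ for large $n$. Every $(d',N')$-rule is a $(d,N)$-rule. Theorem 2 therefore gives $\limsup n\inf_\phi\nu(\phi)\le\pi^2/(6A^2)$, and $A$ is arbitrary. ∎

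## IV. Implications for Triggering Architectures

Consider first a network of $n$ agents with scalar states. Each agent monitors at most $d$ of these states and applies its own norm and threshold to linear functions of them.

**Corollary 1.** Let $d\sim\alpha n/\ln n$ with fixed $\alpha>0$. The infimum of the cost ratio over all such network rules is

$$1-\frac2n\Big(1-\frac{\pi^2}{12\alpha}\Big)+o\Big(\frac1n\Big).$$

The smallest $d$ that admits a consistent network rule is asymptotic to $\dfrac{\pi^2}{12}\dfrac n{\ln n}$.

*Proof.* By (1), $\kappa^2\sim\alpha n$. Theorem 1 gives the lower bound, and the coordinate design in Theorem 2 attains it. The second claim follows because the class of rules grows with $d$. ∎

Thus, recovering a fixed fraction $\gamma\in(0,1)$ of the advantage of centralized Euclidean triggering takes neighborhoods of size asymptotic to $\pi^2n/(12(1-\gamma)\ln n)$. Allowing each agent $d$ arbitrary linear measurements of the entire network would not lower this number to leading order.

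**Remark 2.** For $N=n$ and $d=o(\ln n)$, we have $\kappa\sim\ln n$ and hence $\rho^*-1\sim\pi^2/(6\ln^2n)$. Giving every detector a bounded number of additional measurements therefore leaves the leading term of the optimal loss unchanged.

Alternatively, one can keep the detectors scalar and increase their number. This covers all polyhedral norms.

**Corollary 2.** Let $N_*(n)$ be the smallest $N$ for which some rule $\max_{i\le N}|c_i^\top x|\ge1$ is consistent. Then

$$\ln N_*(n)\sim\pi\sqrt{n/12}.$$

*Proof.* For $d=1$, (1) gives $\kappa\sim\ln N$. Apply Theorem 3 with $N=\lfloor e^{a\sqrt n}\rfloor$ for $a$ on either side of $\pi/\sqrt{12}$, and use that the class of rules grows with $N$. ∎

## V. Conclusion

We have determined the asymptotically optimal performance of level-triggered sampling with many partially informed detectors in the integrator benchmark. The inconsistency of the maximum norm is one instance of a general limit, which no choice of local norms or thresholds can overcome. Consistency becomes possible at $\kappa\sim\pi\sqrt{n/12}$, and random Euclidean detectors attain this limit.

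The results are asymptotic and give no explicit critical dimension. They concern constant thresholds and a global reset at the first alarm. Rules with clocks, memory or voting lie outside this class. Extensions to weighted costs and general linear dynamics are natural next steps.

## Appendix

### A. Proof of Lemma 2

Put $Y(t)=\kappa\ln(|v(t)|^2/(nt))$, so that $Y=Y(1)$. The martingale $\kappa(|v(t)|^2/n-t)$ has variance $2\kappa^2t^2/n$. By (A) and Doob's inequality, $Y$ is tight and

$$\sup_{|t-1|\le\delta_n}|Y(t)-Y|\to0\quad\text{in probability whenever }\delta_n\to0. \tag{15}$$

Since $\tau\to1$ in probability, we obtain

$$W_n=\kappa\ln\tau+Y(\tau)=\kappa\ln\tau+Y+o_{\mathbb P}(1).$$

Brownian scaling gives, for all $s,y\in\mathbb R$,

$$\mathbb P\big(\kappa\ln\tau>s,\ Y(e^{s/\kappa})\le y\big)=\mathbb P\big(-2\kappa\ln M>s,\ Y\le y\big).$$

By (15), the pairs $(\kappa\ln\tau,Y)$ and $(-2\kappa\ln M,Y)$ are tight and have the same subsequential limits. This proves the first claim.

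In particular, $M\to1$ in probability. For fixed $\delta\in(0,1)$, the supremum of $\phi(v(t)-v(1))$ over $|t-1|\le\delta$ is the maximum of two copies of $\sqrt\delta\,M$. Since $\phi(v(\tau))=1$, it follows that $\phi(X)\to1$ in probability.

Consider the convex function

$$f(a)=g(aX)=\max_{t\le1}\phi\big(v(t)+(a-1)tX\big).$$

For fixed $a$ and $t$, the argument of $\phi$ has the law of $\sqrt{t+(a^2-1)t^2}\,X$. On a time interval of length $1/k$, the value of $\phi$ differs from its value at the left endpoint by at most $k^{-1/2}M'+|a-1|\phi(X)/k$, where $M'$ is a copy of $M$. Using a grid and then letting $k\to\infty$, we conclude that

$$f(a)\to\max_{t\le1}\sqrt{t+(a^2-1)t^2}=a\quad\text{in probability, for each fixed }a\ge3/4.$$

By convexity, every difference quotient $(f(a)-f(1))/(a-1)$ with $a\in[3/4,2]\setminus\{1\}$ lies between $4(f(1)-f(3/4))$ and $f(2)-f(1)$. Both bounds tend to one in probability.

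Now take $a=e^{(s-Y)/(2\kappa)}$, so that $aX=\sqrt n\,e^{s/(2\kappa)}\Theta$. Then

$$2\kappa(f(a)-1)=2\kappa(M-1)+2\kappa(a-1)(1+o_{\mathbb P}(1))=2\kappa\ln M+s-Y+o_{\mathbb P}(1).$$

This is the second claim. ∎

### B. Proof of Lemma 3

In both designs, $B=|P_1\Theta|^2$ has the beta distribution with parameters $d/2$ and $(n-d)/2$. For large $n$, the density $p$ of $\Lambda=\ln((n-2)B)$ is log-concave, with

$$-(\ln p)'(\lambda)=\frac{e^\lambda-d}{2\big(1-e^\lambda/(n-2)\big)}. \tag{16}$$

We prove the first claim together with its unconditional version, $N\mathbb P(h_1>s)\to e^{-s}$. The second claim then follows from a union bound, because $s\mapsto\ln\big(N\mathbb P(h_1>s)\big)$ is concave and converges at $s=0$ and $s=1$.

*Subspace design.* Here $h_1$ is independent of $X$. Choose $\Delta$ so that $N\mathbb P(nB>\Delta^2)=1$.

Put $\lambda_a=\ln(d+2a\kappa)$. The mode of $p$ is $\lambda_0$. Since $d+\kappa=o(n)$, integrating (16) gives

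$$\ln\frac{p(\lambda_0)}{p(\lambda_a)}\sim I(a\kappa)\qquad\text{for fixed }a>0.$$

For $a>1$, convexity gives $I(a\kappa)\ge aL$. By log-concavity,

$$\mathbb P(\Lambda>\lambda_a)\le p(\lambda_a)/p(\lambda_0)=o(1/N).$$

For $0<a<a'<1$, we have $I(a'\kappa)\le a'L$ and $\lambda_{a'}-\lambda_a\ge2(a'-a)\theta$. Also, $\mathbb V[\Lambda]\le\mathbb V[\ln\chi_d^2]=O(1/d)$, so Chebyshev's inequality gives $p(\lambda_0)\ge C^{-1}\sqrt d$. Finally, $\theta\sqrt d\ge1/3$ once $L\ge1$. Therefore

$$\mathbb P(\Lambda>\lambda_a)\ge(\lambda_{a'}-\lambda_a)\,p(\lambda_{a'})\ge N^{-a'-o(1)}.$$

These two bounds imply $\Delta^2=d+2\kappa+o(\kappa)$. By (16) and $d=o(\kappa^2)$, the logarithmic derivative of the density of $h_1$ tends to $-1$ locally uniformly. Log-concavity controls the tail, and the normalization at zero gives $N\mathbb P(h_1>s)\to e^{-s}$.

*Coordinate design.* We use the following result [17, Thm. 1.1]. Let $\Sigma$ be the sum of $d$ values drawn without replacement from $a_1,\dots,a_n$. Denote the population mean, variance and standardized third absolute moment by $\bar a$, $\sigma^2$ and $\beta_3$, and put $\omega^2=d(1-d/n)$. With $\Phi$ the standard normal distribution function, there is an absolute constant $A$ such that

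$$\left|\ln\frac{\mathbb P(\Sigma\ge d\bar a+t\sigma\omega)}{1-\Phi(t)}\right|\le\frac{A(1+t)^3\beta_3}{\omega}\qquad\text{for }0\le t\le\frac{\omega\sigma}{A\max_k|a_k-\bar a|}.$$

Given $X$, apply this to $a_k=n\Theta_k^2$, for which $\bar a=1$. Gaussian tail and moment bounds show that, outside an event of probability $O(n^{-2})$,

$$\sigma^2=2+O(n^{-1/4}),\qquad \beta_3=O(1),\qquad \max_ka_k=O(\ln n).$$

Choose $t_n$ with $n(1-\Phi(t_n))=1$, and put $\Delta^2=d+\sqrt2\,\omega t_n$. Then $t_n\sim\sqrt{2L}$, $\kappa\sim\sqrt{dL}$ and $\Delta^2\sim d\sim d+2\kappa$. The event $h_1>s$ corresponds to

$$t=\frac{\Delta^2e^{s/\kappa}-d}{\sigma\omega}=t_n+\frac{s+o(1)}{t_n}.$$

Hence $n\mathbb P(h_1>s\mid X)\to e^{-s}$ uniformly outside the exceptional event. Since that event has probability $o(1/n)$, the unconditional limit follows as well. ∎
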